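# On the existence of worst codes for error detection when the dual distance exceeds two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kløve and Luo showed that, among linear codes of dual distance at least 2, one code has the largest probability of undetected error on every symmetric channel. We study how far this extends to dual distance $d$, for $q$-ary codes of redundancy $k$ and length at least $k+2d$. For $d=3$ and $d=4$ it fails, for a suitable $k$, over every nonbinary field. For $d\ge7$, $q$ large in terms of $d$ (and odd if $d\le 8$), and $k+d\le q+2\sqrt q$, it holds if and only if $k+d\le q+4$. For the same $d$ and $q$, and $k=q+\lfloor q^{1/4}\rfloor$, every code falls short of the maximum by a factor of at least $(1-o(1))q$ on some channel. For the weight distribution function this factor is exact.

## Upper bounds on $P_{\rm ue}(C,p)$ for codes of given dual distance

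Let $C$ be an $[n,k;q]$ code, that is, a $k$-dimensional subspace of $F_q^n$, and let $A_C(z)=\sum_iA_i(C)z^i$ be its weight distribution function. On the $q$-ary symmetric channel with error probability $p\in[0,(q-1)/q]$, the probabilities of undetected error of $C$ and its dual are (see [1])

$$
\begin{aligned}
P_{\rm ue}(C,p)&=(1-p)^n\Bigl\{A_C\Bigl(\tfrac{p}{(q-1)(1-p)}\Bigr)-1\Bigr\},\\
P_{\rm ue}(C^\perp,p)&=q^{-k}A_C\Bigl(1-\tfrac{qp}{q-1}\Bigr)-(1-p)^n .
\end{aligned}\tag{1}
$$

In both formulas the argument of $A_C$ runs through $[0,1]$. A code has full support exactly when its dual distance is at least 2. For such codes the following is known [2].

**Theorem 1 (Kløve and Luo).** *Let $1\le k<n$. On $[n,n-k;q]$ codes of dual distance at least 2,*
$$P_{\rm ue}\le(1-p)^{k+1}+(q-1)^{-k}p^{k+1}-(1-p)^n,$$
*and a single code gives equality for all $p\in[0,(q-1)/q]$.*

We ask whether 2 can be replaced by a larger number. Let $\mathcal C$ be the set of $[n,k;q]$ codes of minimum distance at least $d$. **Throughout, $n\ge k+2d$.** Put
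$$M(z)=\max_{C\in\mathcal C}A_C(z),$$
and call $C\in\mathcal C$ *worst* if $A_C=M$ on $[0,1]$. By (1), this says that $C$ maximizes $P_{\rm ue}$ in $\mathcal C$ for all $p$. Equivalently, $C^\perp$ does so among the $[n,n-k;q]$ codes of dual distance at least $d$. Thus an analogue of Theorem 1 holds precisely when a worst code exists. Otherwise the best possible bound is not a polynomial.

**Theorem 2.** *There is no worst code in the following cases:*

a) $d=3$, $q\ge3$, $k=q^3+q-4$;

b) $d=4$, $q\ge3$, $k=q^2+q-3$;

c) $d=9$, $q=2$, $k=4$.

For larger distances and large fields we find the first dimension at which the analogue fails.

**Theorem 3.** *Let $d\ge7$, and let $q$ be sufficiently large in terms of $d$, and odd if $d\le8$. Let $k\ge1$ and $k+d\le q+2\sqrt q$. Then a worst code exists if and only if*
$$k+d\le q+4 .$$

Slightly beyond this threshold no code is even approximately worst.

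**Theorem 4.** *Fix $d\ge7$ and let $q\to\infty$, through odd values if $d\le8$. For $k=q+\lfloor q^{1/4}\rfloor$, uniformly in $n$,*
$$\min_{C\in\mathcal C}\ \max_{0\le z\le1}\frac{M(z)}{A_C(z)}=(1+o(1))\,q .$$

Subtracting the same term from numerator and denominator only increases such a ratio. So by (1), every $C\in\mathcal C$, and likewise its dual, falls short of the largest $P_{\rm ue}$ in its class by a factor of at least $(1-o(1))q$ for some $p$. We do not settle the cases $d=5,6$.

## Proof of Theorem 2

We always delete the positions outside the support of $C$. Let $S$ be the set of columns of a parity check matrix of full rank $r$. Then $|S|=k+r$, and any $d-1$ elements of $S$ are independent. The nonzero dual weights are the numbers $|S\setminus H|$, where $H$ is a hyperplane. Put
$$\lambda=1+(q-1)z,\qquad \theta=\lambda/q,\qquad y=(1-z)/\lambda .$$
The MacWilliams identity reads
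$$A_C(z)=\lambda^k\theta^rA_{C^\perp}(y).\tag{2}$$

**Lemma 1.** *A worst code has the largest $A_d$ and the smallest support in $\mathcal C$. Among the codes with that support size, its dual weight distribution is lexicographically largest.*

*Proof.* For the first claim let $z\to0$. For the second use $A_C(1)=q^k$ and $A_C'(1)=(q-1)q^{k-1}|S|$. For the third let $y\to0$ in (2). ∎

We use some standard facts [4, Ch. 16]. For $q\ge3$, a cap (a set with no three points collinear) in $PG(3,q)$ has at most $q^2+1$ points. A cap of this size is an ovoid, and it meets every plane in 1 or $q+1$ points. A point off an ovoid lies on $q(q-1)/2$ secants. An external line lies in $q-1$ planes that meet the ovoid in $q+1$ points.

*Proof of a).* The smallest support is $k+4$, so a worst code is given by $q^3+q$ points of $PG(3,q)$. By the last part of Lemma 1, $S$ contains a whole plane.

The complement of $S$ has $q^2+1$ points. By inclusion and exclusion, the numbers of collinear triples in $S$ and in its complement have a constant sum. Since $A_3$ is largest, the complement is an ovoid. It therefore meets every plane, a contradiction. ∎

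*Proof of b).* Support $k+4$ is impossible, so we consider caps of $k+5=q^2+q+2$ points in $PG(4,q)$. One example is the union of an ovoid in a hyperplane $H$ and a conic whose plane meets $H$ in a line external to both. It has $q-1\ge2$ hyperplane sections of size $2q+2$.

By Lemma 1, a worst code has $S=O\cup X$, where $O$ is an ovoid in a hyperplane $H$ and $|X|=q+1$. Every other hyperplane contains at most $2q+2$ points of $S$, and equality forces it to contain $X$. By Lemma 1 equality occurs at least twice, so $X$ lies in a plane. This plane misses $O$, since otherwise the $q$ lines in it through a point of $O$ and not in $H$ would cover $X$.

Now $A_4/(q-1)$ counts coplanar quadruples. By the facts above, the number of those with at least two points in $O$ is the same for all caps $O\cup X$ with $|X|=q+1$. A worst code has exactly $\binom{q+1}4$ others. We construct a cap with more.

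Take elliptic quadrics $O\subset H$ and $O'\subset H'$ in different hyperplanes such that $O\cap H'=O'\cap H$ is a conic $B$. Then $O\cup O'$ is a cap. Let $Y\subset O'$ be a conic meeting $B$ in one point $P$, and choose distinct $a,b\in Y\setminus\{P\}$.

The planes of $H'$ through $a,b$ divide $O'\setminus\{a,b\}$ into classes of size $q-1$, one of which is $Y\setminus\{a,b\}$. Since $q-1$ does not divide $q=|B\setminus\{P\}|$, another class contains both a point $P'\in B$ and a point $x\notin B$. For $X=(Y\setminus\{P\})\cup\{x\}$ we get the $\binom{q+1}4$ quadruples in $Y$, and also $\{a,b,x,P'\}$. ∎

*Proof of c).* By the Griesmer bound the support is at least 19. For support 19, let $g(x)$ be the multiplicity of $x\in F_2^4\setminus\{0\}$ as a column of a generator matrix. Then $g\le2$, since there is no binary $[16,3,9]$ code. Hence $A_2(C^\perp)$ is the number of $x$ with $g(x)=2$.

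Let $U_i$ be subspaces of dimension $i$ with $U_1\not\subset U_2\cap U_3$. Then $g=2-1_{U_1}-1_{U_2}-1_{U_3}$ defines a $[19,4,9]$ code. If $U_3=U_1\oplus U_2$, then $A_2(C^\perp)=8$. If $U_1\subset U_2$, then $A_9=7$. So a worst code has $A_2(C^\perp)\ge8$ and $A_9\ge7$.

Let $P$ be the sum of its columns. The eight odd weights have sum $4(19+g(P))$, so seven are 9 and one is $13+4g(P)$. Fourier inversion gives
$$g(x)-g(x+P)=\pm(1+g(P))\qquad(x\ne0,P).$$
Hence $g(P)\le1$, and $g=2$ at most once in each of the seven pairs $\{x,x+P\}$. This is a contradiction. ∎

## Proof of Theorem 3

From now on $d$ is fixed, $q$ is as in Theorem 3, and implied constants depend only on $d$. An *arc* in $PG(j,q)$ is a set in which any $j+1$ points are independent. We use two known results.

**(A)** Let $j\ge2$ if $q$ is odd and $j\ge4$ if $q$ is even. For $q$ large in terms of $j$, every arc in $PG(j,q)$ with at least $q-\sqrt q/5$ points lies on a normal rational curve. In particular, arcs have at most $q+1$ points [5], [6].

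**(B)** Some elliptic curve over $F_q$ has at least $q+\lfloor2\sqrt q\rfloor$ rational points. It gives a $[k+d,k;q]$ code of distance at least $d$ whenever $k+d\le q+2\sqrt q$ [7].

Put $k_0=q+2-d$, and let ${\rm RS}$ be the $[q+1,k_0,d]$ Reed–Solomon code. We first determine how far a long Reed–Solomon code can be enlarged with one more check symbol.

Put $m=d-2$. Let $\mathcal F_j$ be the space of binary forms of degree $j$ over $F_q$, and let $V=\mathcal F_m^*$. For $a\in PG(1,q)$, let $\nu(a)\in V$ be evaluation at $a$, and let $\ell_a$ be the linear form vanishing at $a$. The points $\nu(a)$ form a normal rational curve.

For a nonzero form $f$ of degree $j\le m+1$, let $Z(f)$ be the $j$-dimensional space of functionals vanishing on $f\mathcal F_{m-j}$. We say that $f$ *annihilates* these functionals. If $f$ has $j$ distinct rational roots, then $Z(f)$ is spanned by the corresponding $\nu(a)$. A dimension count gives
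$$Z(f)\cap Z(g)=Z(\gcd(f,g))\quad\text{if }\deg\operatorname{lcm}(f,g)\le m+1.\tag{3}$$
By Sylvester's theorem [8, Theorem 1.44], the forms annihilating a given $L\ne0$ (including all forms of degree above $m$) make up an ideal $(g,h)$, with $g,h$ coprime and $\deg g+\deg h=m+2$.

**Lemma 2.** *Let $\phi$ be a rational map of degree 3 over $F_q$ that is not injective on $PG(1,q)$. Then at least $q/6-O(\sqrt q)$ of its fibres consist of three distinct rational points.*

*Proof.* The map is separable, since otherwise it would be injective. Removing the diagonal from $\phi(a)=\phi(b)$ leaves a curve of bidegree $(2,2)$ with no horizontal, vertical or diagonal component. It has a rational point $(a,b)$ with $a\ne b$.

Suppose that no absolutely irreducible component is defined over $F_q$. Then the curve consists of the graphs of two conjugate automorphisms $\sigma,\sigma^2$ of order 3. The point $(a,b)$ lies on both, so $\sigma a=\sigma^2a=b$ and $a=b$, which is false.

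By Weil's bound the curve therefore has at least $q-O(\sqrt q)$ rational points. All but $O(1)$ of them come from unramified fibres. Such a fibre has three rational points and accounts for six points of the curve. ∎

**Lemma 3.** *Let $R\subseteq PG(1,q)$ with $|R|\ge q-\sqrt q/5$. If $L\in V$ is not in the span of any $m-1$ of the vectors $\nu(a)$, $a\in R$, then a nonzero quadratic form annihilates $L$.*

*Proof.* Suppose not. The generators $g,h$ then have degrees $v+2$ and $u+2$, where $u,v\ge1$ and $u+v=m-2\ge3$. We may assume $u\ge2$. The annihilating forms of degree $m-1$ make up the $(m-2)$-dimensional space
$$W=g\mathcal F_{u-1}\oplus h\mathcal F_{v-1}.$$

We claim that no nonzero $f\in W$ has $m-2$ distinct roots in $R$. Suppose that $f=\ell_{a_1}\cdots\ell_{a_{m-2}}\ell_b$ does, with the $a_i\in R$ distinct. By (3), the annihilating divisors of $f$ are the multiples of a single divisor $f_0$, and $\deg f_0\ge3$.

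By hypothesis $f/\ell_b$ does not annihilate $L$, so $\ell_b$ has the same multiplicity in $f_0$ as in $f$. Number the $a_i$ so that $\ell_{a_1}\ell_{a_2}\ell_b$ divides $f_0$. Then $f/\ell_a$ does not annihilate $L$ for $a\in\{a_1,a_2,b\}$.

Put $c=\ell_{a_3}\cdots\ell_{a_{m-2}}$, and define $L'$ on $\mathcal F_4$ by $L'(t)=L(ct)$. It is annihilated by $\ell_{a_1}\ell_{a_2}\ell_b$ but by no proper divisor of this cubic. By (3), with 4 in place of $m$, no quadratic form annihilates $L'$. So its ideal is generated by two coprime cubics. Their ratio $\phi$ satisfies $\phi(a_1)=\phi(a_2)$.

By Lemma 2, some cubic annihilating $L'$ has three distinct roots in $R\setminus\{a_3,\dots,a_{m-2}\}$. Its product with $c$ annihilates $L$, contrary to the hypothesis. This proves the claim.

Evaluating $W$ on $R$ therefore gives an arc in $PG(d-5,q)$. By (A) the resulting code is a generalized Reed–Solomon code. Since evaluation on $R$ is injective on $\mathcal F_{2m-2}$, the span $W^2$ of the products of two elements of $W$ has dimension at most $2(u+v)-1$.

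On the other hand,
$$W^2=g^2\mathcal F_{2u-2}+gh\mathcal F_{u+v-2}+h^2\mathcal F_{2v-2}.$$
Reducing modulo $h$ and modulo $g$ gives
$$\dim W^2\ge\min(2u-1,u+2)+(u+v-1)+\min(2v-1,v+2)\ge2(u+v),$$
a contradiction. ∎

**Lemma 4.** *Let $S\subset F_q^d$, with any $d-1$ elements independent. If a hyperplane $H$ contains at least $q-\sqrt q/5$ elements of $S$, then $|S|\le q+4$.*

*If $|S\cap H|=q+1$ and $|S|=q+4$, then, up to scalars and coordinates, $S$ consists of all $(0,\nu(a))$ and three vectors $(1,x_i)$. The differences of the $x_i$ span $Z(Q)$ for an irreducible quadratic form $Q$.*

*Proof.* By (A), we may write $S\cap H=\{(0,\nu(a)):a\in R\}$ and the other elements as $(1,x_i)$. Assume there are at least three $x_i$, since otherwise there is nothing to prove. Any four of them are affinely independent, and Lemma 3 applies to each $x_i-x_j$ with $i\neq j$.

Let $Q_{ij}$ be the annihilating form of least degree of $x_i-x_j$, so $\deg Q_{ij}\le2$. Since $m+1\ge6$, (3) shows that $Q_{ij}$ divides $\operatorname{lcm}(Q_{il},Q_{lj})$.

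Suppose first that some $Q=Q_{ij}$ is an irreducible quadratic or the square of a linear form. For every other $l$ it divides $Q_{il}$ or $Q_{lj}$, and so is proportional to one of them. Thus all $x_l$ lie in the affine plane $x_i+Z(Q)$, and there are only three. Their differences span $Z(Q)$. Hence $Q$ has no root in $R$, as otherwise four elements of $S$ would be dependent.

In the remaining case each $x_i-x_j$ is a combination of at most two $\nu(a)$. This forces $|R|\le q$, so we may assume there are at least five $x_i$. Write $x_i-x_0=\sum_a\xi_i(a)\nu(a)$ with $\xi_i$ of weight at most 2. Any six $\nu(a)$ are independent, so the $\xi_i$ have mutual Hamming distances at most 2.

We show that they lie in a ball of radius 1. If all distances are 1, this is clear. Otherwise, translate and reorder so that two of them are $0$ and $(\alpha,\beta,0,\dots,0)$ with $\alpha\beta\ne0$. At most three are supported in the first two positions. Every other one begins with $(\alpha,0)$ or $(0,\beta)$ and has exactly one further nonzero entry.

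If both beginnings occur, the further entries must coincide, and the only vectors supported in the first two positions are the two given ones. There are then only four $\xi_i$. So only one beginning occurs, say $(\alpha,0)$, and every $\xi_i$ is within distance 1 of $(\alpha,0,\dots,0)$.

Consequently $S$ lies on the $q+1$ lines joining one point $(1,x^*)$ to the points $(0,\nu(a))$. Any two of these lines are coplanar, and so contain at most three points of $S$. Hence $|S|\le q+2$. ∎

We need three general estimates.

**Lemma 5.** *Consider $N$ vectors, any $d-1$ of them independent. Suppose that every $(d-1)$-dimensional subspace misses at least $u$ of them, where $0<du\le N$. For $d\le w\le N$, the proportion of $w$-subsets of rank $d-1$ is at most*
$$(1-u/N)^w+(duw/N)^2.$$

*Proof.* Suppose every such subspace misses at least $du$ vectors. Draw the subset one vector at a time. The first $d-1$ vectors determine the subspace, so the proportion is at most $(1-du/N)^{w-d+1}\le(1-u/N)^w$.

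Otherwise some subspace $H$ misses fewer than $du$ vectors. A $w$-set of rank $d-1$ either lies in $H$ or has at most $d-2$ elements in $H$, and hence at least two outside. These two events give the two terms. ∎

**Lemma 6.** *Let $f_0,\dots,f_k$ be polynomials with $f_0\ge1$ on $[0,1]$, $f_j(1)\ge q^j$, and $zf_j'=(j+d-1)(f_j-f_{j-1})$ for $j\geq1$. Then $M\le f_k$ on $[0,1]$.*

*Proof.* Use induction on the dimension $j$ of a code $C$ of distance at least $d$. Let $C_i$ be the subcode vanishing at position $i$. The support has at least $j+d-1$ positions, so
$$zA_C'=\sum_i(A_C-A_{C_i})\ge(j+d-1)(A_C-f_{j-1}).$$
Hence $z^{-(j+d-1)}(A_C-f_j)$ is nondecreasing on $(0,1]$. It is at most 0 at $z=1$. ∎

**Lemma 7.** *Let $I$ be the complement in $S$ of a basis, so that $|I|=k$. Form $T\subseteq I$ by omitting each element independently with probability $y$. Then*
$$A_C(z)\le\lambda^k\,\mathbb E\,\theta^{\operatorname{rk}T}.$$

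*Proof.* The set $I$ is an information set. Let $\pi(x)$ be the check part of the codeword with information part $x$. Choose $T$, and then choose $x$ uniformly in $F_q^T$. Each $x\in F_q^I$ has probability $z^{w(x)}/\lambda^k$, so $A_C(z)=\lambda^k\mathbb E\,z^{w(\pi(x))}$.

Given $T$, the vector $\pi(x)$ is uniform on a code of dimension $\operatorname{rk}T$. By projection onto an information set, the weight distribution function of this code is at most $\lambda^{\operatorname{rk}T}$. ∎

We now treat $k=k_0+e$ with $e\in\{1,2\}$. Let $\mathcal A$ consist of the codes in $\mathcal C$ for which some $(d-1)$-dimensional subspace contains $q+1$ elements of $S$.

Let $Q$ be an irreducible quadratic form. By (3), $Z(Q)$ meets the span of any $d-3$ vectors $\nu(a)$ trivially. It therefore meets the span of any $d-2$ of them in dimension exactly 1. So for affinely independent $x_0,\dots,x_e\in Z(Q)$, the vectors $(0,\nu(a))$ and $(1,x_i)$ define a code in $\mathcal A$ with $|S|=k+d$. Among all codes in $\mathcal A$ with $|S|=k+d$, let $C^*$ have the largest $A_d$.

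**Lemma 8.** *If $C\in\mathcal A$, then $A_C\le A_{C^*}$ on $[0,1]$.*

*Proof.* By (A), we may take the $q+1$ columns to be the $\nu(a)$. Let $D$ be the projection of $C$ onto the set $X$ of the other positions. It has dimension $e$, full support and no word of weight 1.

The words of $C$ above $c\in D$ form a coset of ${\rm RS}$, with some syndrome $s(c)\in V$. For $j\le d-2$, let $b_j(c)$ count the $j$-sets of vectors $\nu(a)$ whose span contains $s(c)$. For $c\neq0$ it vanishes when $j+w(c)<d$.

Since $z^{w(x)}$ is the probability that a random set of density $z$ contains the support of $x$,
$$A_C=A_{\rm RS}+(A_D-1)U+E_C,\tag{4}$$
where
$$U=\sum_{j\ge d-1}\binom{q+1}jq^{j-d+1}z^j(1-z)^{q+1-j},$$
$$E_C=\sum_{c\ne0}\ \sum_{j\le d-2}b_j(c)\,z^{j+w(c)}(1-z)^{q+1-j}.$$
Put
$$\omega=z^d(1-z)^{q+3-d},\qquad \beta=A_d(C)-A_d({\rm RS})=\sum_{c\ne0}b_{d-w(c)}(c),$$
and let $\beta^*$, $D^*$ refer to $C^*$.

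Suppose $|X|=e+1$. Then $A_D=A_{D^*}$. For $e=1$ we have $E_C=\beta\omega$. For $e=2$, Lemma 4 gives $s(D)=Z(Q)$ with $Q$ irreducible, and hence
$$E_C=\omega\Bigl\{\beta(1-z)+(q-1)\binom{q+1}{d-2}z\Bigr\}.$$
Both expressions increase with $\beta$, which settles this case.

In the construction of $C^*$, the directions of the differences $x_i-x_j$ can be any $\binom{e+1}2$ of the $q+1$ points of the projective line $Z(Q)$. Averaging gives
$$\beta^*\ge\binom{e+1}2\frac{q-1}{q+1}\binom{q+1}{d-2}=\Bigl(\binom{e+1}2+o(1)\Bigr)\frac{q^{d-2}}{(d-2)!}.$$

Now suppose $|X|\ge e+2$. Up to scalars, $D$ has at most $\binom{e+1}2-1$ words of weight 2 and at most four of weight 3. This is clear for $e=1$. For $e=2$ it holds because the zero sets of the $q+1$ words partition $X$. Consequently
$$A_{D^*}-A_D\ge(q-1)z^2(1-z).$$

For $j=d-w(c)\ge1$, two sets counted by $b_j(c)$ cannot share $j-1$ elements. Otherwise $s(c)$ would lie in the span of their intersection, giving a word of weight below $d$. Thus $b_j(c)\le\binom{q+1}{j-1}/j$, and
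$$\beta\le\Bigl(\binom{e+1}2-1+o(1)\Bigr)\frac{q^{d-2}}{(d-2)!}<\beta^*.$$

Use $b_j(c)\le\binom{q+1}j$ for the other terms of $E_C$. Only words of weight 3 contribute to the terms with $j=d-2$ and $j+w(c)=d+1$, so
$$E_C\le\omega\{\beta+O(q^{d-1})z+O(q^d)z^2\}.$$
The first two terms of $U$ give
$$(A_{D^*}-A_D)U\ge\omega(q-1)\Bigl\{\binom{q+1}{d-1}z+q\binom{q+1}dz^2\Bigr\}.$$
The coefficients here have orders $q^d$ and $q^{d+2}$. As $E_{C^*}\ge\beta^*\omega$, the lemma follows from (4). ∎

**Lemma 9.** *If $C\in\mathcal C\setminus\mathcal A$, then $A_C\le A_{C^*}$ on $[0,1]$.*

*Proof.* Let $H$ be a $(d-1)$-dimensional subspace containing the largest number $h$ of elements of $S$. By (A), $h\le q$. Choose the basis in Lemma 7 with $d-1$ elements in $H$. Then
$$|I\setminus H|=k-h+d-1\ge e+1.$$
Any other subspace of dimension at most $d-1$ contains at most $\min(h,|I\setminus H|+d-2)\le k/2+d$ elements of $I$. So it misses at least $q/3$ of them.

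*Case 1: $z\ge q^{-15/8}$.* There are at most $q^d$ spans of at most $d-1$ elements of $I$. Therefore $\Pr(\operatorname{rk}T\le d-2)\le q^dy^{q/3}$ and $\Pr(\operatorname{rk}T\le d-1)\le y^{e+1}+q^dy^{q/3}$. Since $\theta\ge1/q$, Lemma 7 gives
$$
\begin{aligned}
\lambda^{-k}A_C&\le\theta^d+(1-\theta)\sum_{j<d}\theta^j\Pr(\operatorname{rk}T\le j)\\
&\le\theta^d+(1-\theta)\theta^{d-1}\{y^{e+1}+q^{2d}y^{q/3}\}.
\end{aligned}
$$
The dual of $C^*$ has $q-1$ words of weight $e+1$, and $(q-1)y\theta=1-\theta$. So (2) gives
$$\lambda^{-k}A_{C^*}\ge\theta^d+(1-\theta)\theta^{d-1}y^e.$$
It remains to check that $q^{2d}y^{q/3-2}\le1-y$. This holds for large $q$ because $1-y\ge q^{-7/8}/2$.

*Case 2: $z\le q^{-15/8}$.* Put $w_0=q^{1/4}$. We show that $A_w(C)<A_w({\rm RS})$ for $d\le w\le w_0$.

Put $\mu=(q-1)^{w-d+1}$. A $w$-set of rank $\rho$ is the support of at most $(q-1)^{w-\rho}$ codewords. Classify the words of weight $w$ by the part $J$ of their support that lies in $I$, and let $j=|J|$.

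- If $j=w$, a set $J$ gives at most $\mu$ words when it has rank $d-1$, and at most $\mu/(q-1)$ otherwise. By Lemma 5 with $u=e+1$, the total is at most $\mu\binom kw\{1-(e+1)w/q+O(q^{-3/2})\}$.

- If $j=w-1$, the remaining position is a basis element in the span of $J$. With $\rho=\operatorname{rk}J\ge d-1$, each $J$ gives at most $\rho(q-1)^{w-\rho}\le(d-1)\mu$ words.

- If $d-1\le j\le w-2$, choose $d-1$ check positions onto which $\pi$ maps $F_q^J$ surjectively. The word takes one of at most $2^{d-1}(q-1)^{w-j}$ values there. Each value has at most $(q-1)^{j-d+1}$ preimages with support $J$. So $J$ gives $O(\mu)$ words.

- If $j\le d-2$, then $J$ again gives $O(\mu)$ words. For $w\ge2d$ this holds because $(q-1)^j\le\mu$. For $w<2d$ the words span a code of dimension at most $j$ and support at most $jw=O(1)$. They therefore have only $O(1)$ different supports.

Adding these contributions,
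$$A_w(C)\le\mu\binom kw\Bigl\{1+\frac{(d-2-e)w}q+O(q^{-3/2})\Bigr\}.$$

To count the words of ${\rm RS}$ with a given support of size $w$, choose $w-d+1$ nonzero symbols freely. Each of the other $d-1$ symbols vanishes for at most $(q-1)^{w-d}$ choices. Since $q+1=k+d-1-e$,
$$
\begin{aligned}
A_w({\rm RS})&\ge\mu\binom{q+1}w\Bigl(1-\frac{d-1}{q-1}\Bigr)\\
&=\mu\binom kw\Bigl\{1+\frac{(d-1-e)w-(d-1)}q+O(q^{-3/2})\Bigr\}.
\end{aligned}
$$
The main terms in the braces differ by $(w-d+1)/q\ge1/q$, which proves the assertion.

Finally, put $z_0=q^{-7/4}$. As $k\le q$, we have $A_C(z_0)\le(1+qz_0)^k\le\exp(w_0)$. Hence
$$\sum_{w>w_0}A_w(C)z^w\le(z/z_0)^{w_0}\exp(w_0)\le z^d\,q^{2d-(w_0-d)/8}\exp(w_0)\le z^d .$$
Since $A_d(C)\le A_d({\rm RS})-1$, we obtain $A_C(z)\le A_{\rm RS}(z)\le A_{C^*}(z)$. ∎

*Proof of Theorem 3.* If $k\le k_0$, the weight distribution functions of the $[j+d-1,j,d]$ Reed–Solomon codes satisfy the conditions of Lemma 6. So the one of dimension $k$ is worst. If $k=k_0+1$ or $k=k_0+2$, then $C^*$ is worst by Lemmas 8 and 9.

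Let $q+5\le k+d\le q+2\sqrt q$, and suppose that $C$ is worst. By Lemma 1 and (B), $|S|\le k+d$. By (A), equality holds, so $r=d$. Lemma 4 shows that every hyperplane contains fewer than $q-\sqrt q/5$ elements of $S$. Apply Lemma 5 with $N=k+d$, $w=d$ and $u=N-q+\sqrt q/5=O(\sqrt q)$. It gives
$$\frac{A_d(C)}{q-1}\le\frac{(q-\sqrt q/5)^d}{d!}+O(q^{d-1})<\binom{q+1}d=\frac{A_d({\rm RS})}{q-1}.$$
But the direct sum of ${\rm RS}$ and a Reed–Solomon code of dimension $k-k_0$ and distance $d$ has length $k+2d-2\le n$. It belongs to $\mathcal C$, contradicting Lemma 1. ∎

## Proof of Theorem 4

Let $C_1$ be the direct sum just used, and let $C_2$ be the elliptic code from (B). Applying (2) to ${\rm RS}$ and to $C_2$ gives
$$A_{C_1}\ge\lambda^{q+1}q^{1-d},\qquad A_{C_2}\ge\lambda^k\theta^d.\tag{5}$$
Lemma 6 applies to $f_j=1+\lambda^j\theta^{d-1}$. Since $\theta\ge1/q$,
$$M\le1+\lambda^k\theta^{d-1}\le(q+1)A_{C_2}.$$
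This is the upper bound.

For the lower bound, take any $C\in\mathcal C$, with $I$ and $T$ as in Lemma 7. Note that $y\le1/\lambda$.

Suppose that every $(d-1)$-dimensional subspace contains fewer than $q-\sqrt q/5$ elements of $S$. Each then misses at least $\sqrt q/5$ elements of $I$. Choose $z$ so that $\lambda=1+q^{-3/8}$. Then
$$\Pr(\operatorname{rk}T\le d-1)\le k^{d-1}\lambda^{-\sqrt q/5}=o(q^{-d}),$$
while $\lambda^{k+d-q-1}\to1$. Lemma 7 and (5) give
$$A_C(z)\le(1+o(1))\lambda^{q+1}q^{-d}\le\frac{1+o(1)}q\,A_{C_1}(z).$$

Otherwise some $(d-1)$-dimensional subspace $H$ contains at least $q-\sqrt q/5$ elements of $S$. By Lemma 4, a $d$-dimensional subspace containing $H$ has at most $q+4$ elements of $S$. One not containing $H$ has at most $d-2$ elements of $S\cap H$, whereas $I$ contains all but at most $d-1$ of those elements. In both cases the subspace misses at least $q^{1/4}-5$ elements of $I$.

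Choose $z$ so that $\lambda=1+q^{-1/8}$. Then
$$\Pr(\operatorname{rk}T\le d)\le k^d\lambda^{5-q^{1/4}}=o(q^{-d-1}),$$
and $\theta=(1+o(1))/q$. Lemma 7 and (5) give
$$A_C(z)\le(1+o(1))\lambda^k\theta^{d+1}\le\frac{1+o(1)}q\,A_{C_2}(z).\qquad∎$$

## On earlier results

The closest earlier work is [2] and its sequel [3], which also gives an upper bound for minimum distance at least 3. Theorem 2a) shows that, over each nonbinary field, no polynomial bound for that distance can be sharp for all $z$ and all parameters. The range $k\le k_0$ of Theorem 3, where MDS codes exist, is the easy part, and we claim no novelty for it.

For $R=PG(1,q)$, Lemma 3 is a statement about deep holes of projective Reed–Solomon codes. The deep holes in $Z(Q)$ were described by Zhang, Wan and Kaipa [9]. Fan [10] classified the deep holes over large fields for redundancy at least 8, in a much wider range of dimensions than is needed here. We included a proof because we also need proper subsets $R$. Testing for a generalized Reed–Solomon code by the dimension of its square is a known device; see [11].

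The opposite problem, that of codes which are best for all $p$, is studied by Cohn and Zhao [12]. Comparing the two ends of the parameter interval, as in Lemma 1, is familiar from network reliability [13].
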